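# SEQUENTIAL SIMULATION OPTIMIZATION FROM CENSORED POISSON DATA: OPTIMAL REGRET OVER FINITE DECISION SETS, WITH AN APPLICATION TO BIKE SHARING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An operator chooses one of $M$ decisions each day for a system with known dynamics and unknown marked Poisson demand. Customers who find the system closed to them are never observed, and the closed times depend on both the decision and earlier customers. We assume that the rates lie below a known envelope of daily mass $\Lambda$, and that one customer changes the daily cost by at most $c$. No smoothness, positivity or convexity is required. We give a method that replays recorded customers instead of fitting rates. Its regret over a known horizon of $T$ days is $O(c\sqrt{\Lambda T\log M})$, plus a term of order $\log^2T$ in the horizon. The leading term is worst-case optimal, even without censoring. For costs in $[0,1]$, $\Lambda\ge8$ and $M\ge\Lambda^2$, the minimax regret is $\Theta(\min\{T,\sqrt{\Lambda T\log M}\})$. As an application, we obtain square-root regret, polynomial in the size of the system, for fully coupled bike sharing networks with a minimum riding time, logged destinations and a known detour rule. The method enumerates the decisions, so it is efficient in data but not in computation.

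## 1 INTRODUCTION

Sequential Simulation Optimization alternates between operating a real system and using the resulting data, through a simulator, to choose the next decision. In many service systems the data are censored by the state of the system. In a *Bike-Sharing System* (BSS), a customer who finds an empty rack leaves no trace. Today's stocking decision therefore determines which parts of the demand can be learned for tomorrow.

Gibbons et al. (2023) introduced this problem for one rack. Assuming strictly positive rates that are constant on known bins, they gave an asymptotic guarantee for a greedy method based on Sample Average Approximation. Their experiments show that the regret is sensitive to the number of bins. They closed by asking how to handle BSS networks and wider classes of simulation problems.

That question raises three difficulties which their setting avoids. First, a trip lost at one station removes a bike from another, so the objective need not be convex, and there are exponentially many allocations to compare. Second, there may be no decision that reveals all the demand, and the decisions that reveal a given part of it depend on the unknown rates. Third, without bins or smoothness, the rates cannot be estimated with any uniform accuracy.

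We show that all three difficulties can be overcome for any finite set of decisions in a system driven by Poisson demand. Let $M$ bound the number of decisions, let $\Lambda$ be the daily mass of a known upper envelope of the rates, and let $c$ bound the effect of one customer on the daily cost. Our results are as follows.

1. For a known horizon $T$, regret $O(c\sqrt{\Lambda T\log M})$ is attainable, up to an additive term of order at most $c\Lambda^2\log M\,\log^2(e+T)$ (Theorem 2). The bound does not involve the number of demand streams, the state space or any censoring probability.
2. The leading term is optimal in the worst case, even if all demand is observed. For costs in $[0,1]$, $\Lambda\ge8$ and $M\ge\Lambda^2$, we determine the minimax regret up to universal constants at every horizon (Theorem 3).
3. Consider a coupled BSS with $K$ stations, $N$ bikes and rides lasting at least a fraction $1/L$ of the day. If the destinations of served trips are logged and detours from full stations follow a known rule, the leading term is $O(L\sqrt{\Lambda NT\log K})$. On a family of such networks, only the logarithmic factor can be improved (Theorem 4).

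The method copies recorded customers into simulated days, and abandons a replication if it meets a possible customer at a time and place where too few real days were uncensored. The central fact is Lemma 2. If $k$ real days and $k$ simulated days use the same mixture of decisions, then at most $9\Lambda$ replications are abandoned on average, however large $k$ is. Repeatedly shifting the mixture towards the decisions that were poorly evaluated then yields accurate estimates for all of them.

Section 2 discusses earlier work, and Section 3 gives the model and the algorithms. Section 4 contains the analysis, Section 5 treats BSS networks, and Section 6 concludes.

## 2 RELATED LITERATURE

Raviv and Kolka (2013) formulate the single-rack problem and prove its convexity. Jian et al. (2016) optimize a discrete-event model of a coupled network offline, using heuristics. Simulation optimization with streaming data is studied by Song and Shanbhag (2019) and Lambert et al. (2025), who estimate finitely many input parameters. The model of state-dependent censoring that we generalize is due to Gibbons et al. (2023).

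Square-root regret under censoring is known for particular inventory structures. Jiang et al. (2025) obtain regret $O(K^{2.5}\sqrt T)$ for a $K$-location vehicle network with divisible inventory and discrete periods, using a surrogate cost. Their model includes repositioning costs, which ours does not. Han et al. (2026) use base-stock structure to show that censoring does not change the regret of multi-period lost-sales control, up to logarithmic factors and lower-order terms. Our bounds use no comparable structure.

Among general frameworks, the closest are bandits with probabilistically triggered arms (Wang and Chen 2017) and Markov decision processes with known dynamics and unknown exogenous inputs (Wan et al. 2024). Their bounds grow with the number of base arms or the effective dimension of the input, both of which can be infinite here. Unlike Wan et al. (2024), we compete with a given finite set of decisions. For unstructured Markov decision processes, that task can require a number of episodes proportional to the size of the set (see Jia et al. 2023).

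Several of our tools are borrowed.

- Weighting an event by the reciprocal of the number of days on which it could have been seen is the principle behind the estimator of Aalen and Johansen (1978). Arkin and Leemis (2000) use a related construction for Poisson input modeling, and Fonteneau et al. (2013) assemble artificial trajectories from recorded transitions.
- Averaging a variance over the sampling distribution to cancel inverse probabilities is the device of Auer et al. (2002).
- Our reweighting is a form of boosting (Freund and Schapire 1997). Our outer loop is phased elimination, as in Auer and Ortner (2010) and Dudík et al. (2011).

The new ingredients are the rule for abandoning replications and its analysis, which holds for arbitrary history-dependent censoring.

## 3 MODEL

A day is the interval $[0,H)$. Customers arrive in finitely many streams, for instance one per station. A *site* $z=(u,x)$ consists of a time $u$ and a stream $x$, and $\int dz$ denotes integration over time and summation over streams. A *customer* $e=(z,m)$ also carries a mark $m$ in a standard Borel space, such as a destination and a riding time. The demands of different days are independent Poisson processes with mean measure

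$$\nu(de)=\lambda(z)\,dz\,Q_z(dm).$$

The rate $\lambda$ and the mark distributions $Q_z$ are unknown and measurable in $z$.

The operator has a set $\mathcal B$ of at most $M$ decisions, where $M\ge2$. Let $\xi$ denote a finite set of customers with distinct times. Each $b\in\mathcal B$ comes with two known measurable functions.

- The rule $a_b(z;\xi)\in\{0,1\}$ says whether the site $z=(u,x)$ is *open*. A customer at an open site is *admitted*, and any other customer disappears. The rule depends on $\xi$ only through the customers admitted strictly before $u$. The set of admitted customers, with their marks, is the *record*.
- The cost $f_b(\xi)$ depends on $\xi$ only through the record.

These two functions constitute the simulator. A decision may be an initial stock or a complete control policy for the day. On day $t$ the operator chooses $b_t$ and observes only the record. Writing $F(b)=\mathbb E f_b(\xi)$, the regret is

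$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(F(b_t)-\min_{b\in\mathcal B}F(b)\Big).$$

The horizon $T$ is known. We make two assumptions.

**Assumption A1** (Bounded traffic): There is a known function $\bar\lambda\ge\lambda$ with $\Lambda:=\int\bar\lambda(z)\,dz\in[1,\infty)$.

**Assumption A2** (Bounded influence): There is a known $c>0$ with $|f_b(\xi\cup\{e\})-f_b(\xi)|\le c$ for all $b$, $\xi$ and $e$.

Let $R\in(0,\infty]$ be a known bound on $|f_b(\xi)-f_b(\xi')|$, valid for all $b,\xi,\xi'$, and put

$$\rho=\min\{c(1+\Lambda),R\}.$$

For costs in $[0,1]$ we take $c=R=\rho=1$.

The rack of Gibbons et al. (2023) is an example with two streams. Pick-ups are open unless the rack is empty, and drop-offs are open unless it is full. Let $f_b$ be minus the number of admitted customers. This differs from the number of dissatisfied customers by the total demand, so the regret is the same. An added customer changes the stock by at most one. After that, at most one customer is treated differently, since the two stocks then coincide. Hence $c=2$.

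Our method has three layers. The first runs the real system for $k$ days and replays the records to evaluate every decision in a set $\mathcal A\subseteq\mathcal B$.

---

**Algorithm 1** (Replay). *Input: a set $\mathcal A$, a distribution $p$ on $\mathcal A$, and an integer $k\ge1$.*

1. Operate the system for $k$ days with decisions drawn independently from $p$. Let $Y(z)$ be the number of these days on which $z$ was open.
2. Create $k$ empty *scenarios*. Give each an independent Poisson process of *alarms* with rate $\bar\lambda$.
3. Simulate all *replications* $(i,b)$, for $i\le k$ and $b\in\mathcal A$, on a common clock. Replication $(i,b)$ applies decision $b$ to the customers of scenario $i$. Let $a_{i,b}(z)=1$ if it has not been stopped before the time of $z$ and is open at $z$, and let $a_{i,b}(z)=0$ otherwise. Put
$$W_b(z)=\sum_{i=1}^k a_{i,b}(z),\qquad W(z)=\sum_{b\in\mathcal A}p(b)W_b(z).$$
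Call $z$ *covered* if $W(z)<4Y(z)$. As the clock advances:
   - Each recorded customer at a covered site $z$ is copied into each scenario independently with probability $1/Y(z)$.
   - Each alarm of scenario $i$ at an uncovered site $z$ stops every replication $(i,b)$ with $a_{i,b}(z)=1$.
4. Each replication reports the cost $f_b$ of the customers it admitted. Let $\bar F(b)$ be the average of the $k$ reports for $b$.
5. Let $S_b$ be the number of stopped replications of $b$, and let
$$V_b=\int_{\text{covered}}\frac{W_b(z)^2}{Y(z)}\,\bar\lambda(z)\,dz .$$
*Certify* $b$ if $S_b\le260\Lambda$ and $V_b\le260k\Lambda$.

---

Step 3 is well defined because $Y(z)$ and $W(z)$ depend only on events before the time of $z$, and $Y(z)\ge1$ at covered sites. The second layer directs effort towards decisions that have not been certified.

---

**Algorithm 2** (Evaluation). *Input: $\mathcal A$, $k$ and $\delta\in(0,1]$.*

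1. Run Algorithm 1 on $n=\lceil7\log(2M/\delta)\rceil$ successive blocks of $k$ days. In each block use $p(b)\propto\exp(U_b)$, where $U_b$ is the number of earlier blocks in which $b$ was not certified.
2. For each $b\in\mathcal A$, return a median $\hat F(b)$ of its $n$ values $\bar F(b)$.

---

The third layer discards poor decisions. Define

$$\varepsilon(k)=73\,c\sqrt{\Lambda/k}+260\,\rho\Lambda/k .$$

---

**Algorithm 3** (Optimization).

1. Set $\mathcal A_0=\{b\in\mathcal B: f_b(\emptyset)\le\min_{b'}f_{b'}(\emptyset)+2\rho\}$.
2. For $j=0,1,\ldots$, until $T$ days have passed:
   - Run Algorithm 2 on $\mathcal A_j$ with $k_j=2^j\lceil\Lambda\rceil$ and $\delta_j=\min\{1,k_j/T\}$.
   - Set $\mathcal A_{j+1}=\{b\in\mathcal A_j:\hat F(b)\le\min_{b'\in\mathcal A_j}\hat F(b')+2\varepsilon(k_j)\}$.

---

The simulation budget is one replication per surviving decision per day. Below, $C$ and $c_0$ denote positive universal constants whose values may change between occurrences.

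## 4 THEORETICAL ANALYSIS

We first show that the scenarios can be completed to exact samples of the demand. We then bound the number of stopped replications and the estimation error, and finally turn to regret. Assumptions A1 and A2 hold throughout.

### 4.1 Exactness of the Replay

Fix one run of Algorithm 1 and condition on everything that precedes it. For the analysis only, give each alarm at $z$ an independent label. With probability $\lambda(z)/\bar\lambda(z)$ the label is a mark drawn from $Q_z$, and otherwise it is blank. The *completed scenario* $\xi_i$ consists of the customers copied into scenario $i$ and its non-blank alarms at uncovered sites.

We use the filtration indexed by time of day. At time $u$ it contains the $k$ real decisions, together with all real customers, copying randomizations, alarms and labels up to $u$. The real decisions are drawn at the start of the block, so every real day's demand has compensator $\nu$ in this filtration. The processes $Y$, $W$ and $a_{i,b}$ are predictable.

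**Lemma 1** (Exact Scenarios) Each $\xi_i$ is a Poisson process with mean measure $\nu$. If $G_1,\ldots,G_k$ are bounded and predictable, then $I=\sum_i\int G_i\,d(\xi_i-\nu)$ has mean zero and

$$\mathbb E I^2\le\mathbb E\int\bigg[\sum_iG_i^2+\frac{\mathbb I(\text{covered})}{Y}\Big(\sum_iG_i\Big)^2\bigg]d\nu, \tag{1}$$

where the second term is zero at uncovered sites.

*Proof:* The pooled recorded customers have compensator $Y\nu$. Those copied into scenario $i$ therefore have compensator $\nu$ restricted to covered sites. The non-blank alarms supply $\nu$ restricted to uncovered sites. Thus $\xi_i$ has compensator $\nu$. A marked point process whose compensator is deterministic and continuous in time is Poisson with that mean measure (Jacod and Shiryaev 2003, Theorem II.4.8).

The variable $I$ is a compensated sum of bounded jumps with a continuous compensator. It has mean zero, and $\mathbb EI^2$ is the expected sum of the squared jumps. At uncovered sites, the alarms contribute $\sum_iG_i^2\,d\nu$. At a covered site, a recorded customer causes the jump $\sum_iB_iG_i$, where the $B_i$ are independent Bernoulli variables with mean $1/Y$. This jump has second moment at most $Y^{-1}\sum_iG_i^2+Y^{-2}(\sum_iG_i)^2$. Integrating against $Y\nu$ gives (1). ■

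We also use the Poisson martingale representation (Last and Penrose 2011), in the following form. Let $h$ change by a bounded amount when a customer is added. Let $\xi,\xi'$ be independent Poisson processes with mean measure $\nu$, and let $\mathbb E'$ average over $\xi'$. Using subscripts to restrict time, and writing $v$ for the time of the customer $e$, put

$$h^u(\xi)=\mathbb E'h(\xi_{\le u}\cup\xi'_{>u}),\qquad g(e;\xi)=\mathbb E'\big[h(\xi_{<v}\cup\{e\}\cup\xi'_{>v})-h(\xi_{<v}\cup\xi'_{>v})\big].$$

Then $\mathbb E\int g^2d\nu=\operatorname{var}h$, and almost surely, for all $u\in[0,H]$,

$$h^u(\xi)=\mathbb Eh+\int_{v\le u}g(e;\xi)\,(\xi-\nu)(de). \tag{2}$$

Let $\kappa_{i,b}$ be the time at which replication $(i,b)$ is stopped, or $H$ if it never is. Before this time, every alarm in $\xi_i$ falls at a site where the replication is closed. The replication therefore admits exactly the customers that $b$ admits from $\xi_i$ before $\kappa_{i,b}$. In particular, for $z=(u,x)$,

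$$a_{i,b}(z)=a_b(z;\xi_i)\,\mathbb I(u\le\kappa_{i,b}).$$

Now let $h_b$ be a functional as above that depends only on the record of $b$, and let $g_b$ be its integrand. Adding a customer at a closed site does not change the record, so $g_b$ vanishes there. Evaluating (2) at $\kappa_{i,b}$ gives

$$X_{i,b}:=h_b^{\kappa_{i,b}}(\xi_i)=\mathbb Eh_b+\int g_{i,b}\,d(\xi_i-\nu),\qquad g_{i,b}(e):=g_b(e;\xi_i)\,a_{i,b}(z). \tag{3}$$

We apply (3) first to the indicator that a site is open, and then to the cost.

### 4.2 Coverage and Estimation

The counts $W$ and $Y$ are built from the same data and may be strongly dependent. The next proof needs no information about their joint law. The coverage rule at earlier sites controls the variance of $W$ at later sites, and this variance in turn limits the loss of coverage.

**Lemma 2** (Few Stopped Replications) For every $p$ and $k$,

$$\mathbb E\sum_bp(b)S_b\le9\Lambda .$$

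*Proof:* Fix a site $z_0$, and apply (3) to $h_b(\xi)=a_b(z_0;\xi)$. Put

$$y=k\sum_bp(b)\,\mathbb Eh_b,\qquad \widetilde W=\sum_{i,b}p(b)X_{i,b}.$$

Each $X_{i,b}$ is nonnegative, and it equals $a_{i,b}(z_0)$ if the replication is not stopped before the time of $z_0$. Hence $W(z_0)\le\widetilde W$.

By (3), $\widetilde W-y$ is the integral of Lemma 1 with $G_i=\sum_bp(b)g_{i,b}$. Since $g_{i,b}$ vanishes unless $a_{i,b}=1$, the Cauchy–Schwarz inequality gives

$$\sum_iG_i^2\le\sum_{i,b}p(b)g_{i,b}^2,\qquad\Big(\sum_iG_i\Big)^2\le W\sum_{i,b}p(b)g_{i,b}^2 .$$

At covered sites $W/Y<4$. Thus (1) yields

$$\mathbb E(\widetilde W-y)^2\le5\sum_{i,b}p(b)\,\mathbb E\!\int g_{i,b}^2\,d\nu\le5k\sum_bp(b)\operatorname{var}h_b\le5y.$$

The count $Y(z_0)$ is binomial with mean $y$, so its variance is at most $y$. By the triangle inequality in $L^2$, the variable $\Delta=(\widetilde W-y)-2(Y(z_0)-y)$ satisfies

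$$\mathbb E\Delta^2\le(\sqrt5+2)^2y\le18y.$$

If $y>0$, then at the site $z_0$,

$$W\,\mathbb I(W\ge4Y)\le2(W-2Y)^+\le2(\Delta-y)^+\le\frac{\Delta^2}{2y},$$

where the last step follows from $(\Delta-2y)^2\ge0$. If $y=0$, then $W(z_0)=0$ almost surely. In both cases,

$$\mathbb E\big[W(z_0)\,\mathbb I(z_0\text{ uncovered})\big]\le9 .$$

A replication that is open at an uncovered site is stopped there at rate $\bar\lambda$. Therefore

$$\mathbb E\sum_bp(b)S_b=\int\mathbb E\big[W(z)\,\mathbb I(z\text{ uncovered})\big]\,\bar\lambda(z)\,dz\le9\Lambda.\qquad■$$

**Lemma 3** (Certificates) In Algorithm 1,

(i) $\sum_bp(b)\,\mathbb P(b\text{ is not certified})\le1/20$;

(ii) for every $b\in\mathcal A$, $\ \mathbb P\big(b\text{ is certified and }|\bar F(b)-F(b)|>\varepsilon(k)\big)\le1/20$.

*Proof:* Since $W_b\le k$, we have $\sum_bp(b)W_b^2\le kW$. Hence $\sum_bp(b)V_b\le4k\Lambda$. By Lemma 2 and Markov's inequality, the sum in (i) is at most $(9+4)/260=1/20$.

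For (ii), apply (3) to $h_b=f_b$, so that $|g_{i,b}|\le c\,a_{i,b}$. A replication that is never stopped reports $X_{i,b}$.

A stopped replication reports the cost of $\xi_i$ restricted to times before $\kappa_{i,b}$. The value $X_{i,b}$ averages the cost after adding at most one customer at $\kappa_{i,b}$ and a later demand of mean at most $\Lambda$. The report and $X_{i,b}$ thus differ by at most $c(1+\Lambda)$, and also by at most $R$. It follows that

$$\Big|k\bar F(b)-\sum_iX_{i,b}\Big|\le\rho S_b. \tag{4}$$

Let $V_b(u)$ be the integral defining $V_b$, restricted to times up to $u$. It is continuous and adapted. Apply Lemma 1 with

$$G_i=g_{i,b}\,\mathbb I\big(V_b(u)\le260k\Lambda\big).$$

As $|\sum_ig_{i,b}|\le cW_b$ and $\lambda\le\bar\lambda$, we get $\mathbb EI^2\le c^2k\Lambda+260c^2k\Lambda$. Chebyshev's inequality gives

$$\mathbb P\big(|I|>73c\sqrt{k\Lambda}\big)\le261/73^2<1/20 .$$

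If $b$ is certified, the indicator in $G_i$ is always one, so $I=\sum_iX_{i,b}-kF(b)$. In that case the right side of (4) is also at most $260\rho\Lambda$. This proves (ii). ■

**Theorem 1** (Simultaneous Evaluation) Under Assumptions A1 and A2, Algorithm 2 uses $k\lceil7\log(2M/\delta)\rceil$ days and plays only decisions in $\mathcal A$. With probability at least $1-\delta$,

$$\max_{b\in\mathcal A}|\hat F(b)-F(b)|\le\varepsilon(k).$$

*Proof:* By Lemma 3(i) and the choice of $p$, each block multiplies $\sum_b\exp(U_b)$ by a factor with conditional mean at most $1+(e-1)/20\le e^{0.086}$. After $n$ blocks, Markov's inequality gives

$$\mathbb P\big(\max_bU_b\ge n/4\big)\le Me^{(0.086-0.25)n}\le Me^{-n/7}.$$

Let $U_b'$ count the blocks in which $b$ is certified but $|\bar F(b)-F(b)|>\varepsilon(k)$. Lemma 3(ii) likewise gives $\mathbb E\exp(U'_b)\le e^{0.086n}$. Hence $\mathbb P(\max_bU'_b\ge n/4)\le Me^{-n/7}$.

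These two events have total probability at most $\delta$. Outside them, more than half of the estimates of every $b$ are within $\varepsilon(k)$ of $F(b)$, and so is their median. ■

### 4.3 Regret Analysis

Theorem 1 evaluates a set of decisions without playing outside it. Once a poor decision has been discarded, it is never needed again as a source of data. This leads to our main bound. The results of this subsection are proved in the Appendix.

**Theorem 2** (Regret) Under Assumptions A1 and A2, Algorithm 3 satisfies

$$\mathrm{Reg}(T)\le C\,c\sqrt{\Lambda T\log M}+C\rho\Lambda\log M\cdot\log^2\!\Big(e+\frac{T}{\Lambda\log M}\Big). \tag{5}$$

If the costs lie in $[0,1]$, then $\mathrm{Reg}(T)\le C\min\{T,\sqrt{\Lambda T\log M}\}$.

**Theorem 3** (Lower Bounds)

(i) Let $c>0$, $\Lambda\ge1$, $M\ge2$ and $T\ge(\log_2M)/\Lambda$. There is a system satisfying A2 for which every method has, for some demand satisfying A1,
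$$\mathrm{Reg}(T)\ge c_0\,c\sqrt{\Lambda T\log M}.$$
This holds even if all customers are observed.

(ii) Let $\Lambda\ge8$, $M\ge\Lambda^2$ and $T\ge1$. There is a system with costs in $[0,1]$ for which every method has, for some demand satisfying A1,
$$\mathrm{Reg}(T)\ge c_0\min\{T,\sqrt{\Lambda T\log M}\}.$$

These bounds identify the worst-case price of censoring. Over systems with given $c$, $\Lambda$ and $M$, the minimax regret for all sufficiently large $T$ is $\Theta(c\sqrt{\Lambda T\log M})$, with or without censoring.

For costs in $[0,1]$ the price is real. If all customers are observed, minimizing the sample average has regret $O(\sqrt{T\log M})$, by Hoeffding's inequality and a union bound. In the setting of (ii), censoring therefore multiplies the minimax regret by a factor of order at least $\sqrt\Lambda$ once $T\ge\Lambda\log M$.

Finally, the Poisson assumption cannot simply be dropped.

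**Proposition 1** (Hidden Daily Factors) Suppose that the days are i.i.d., but each is Poisson only conditionally on an unobserved daily factor. For every integer $d\ge1$ there is a system with costs in $[0,1]$, $M=2^d$ and $\Lambda=2d\log(2d)$, for which every method has worst-case regret at least $T/8$ for all $T\le2^{d-1}$.

## 5 BIKE SHARING NETWORKS

Consider $K\ge2$ stations, with finite or infinite capacities, and $N$ bikes. A decision is an initial allocation of the bikes, and $\mathcal B$ is any nonempty set of feasible allocations. Each station is a stream, open when it holds a bike. A customer's mark is a destination and a riding time, whose joint distribution may vary arbitrarily with origin and time.

An admitted customer takes a bike and rides to the destination. If it is full, a *failed docking* occurs. The rider then tries further stations in order, and keeps the bike for the rest of the day if none remains. Events at or after time $H$ are ignored. At equal times, pick-ups are processed first, followed by docking attempts in order of the riders' starting times.

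**Assumption A3** (Trips): The destination and riding time of every admitted customer are recorded, even if the destination is full. The further stations to be tried, and the riding times between them, are known functions of the customer. Every leg of a ride lasts at least $H/L$, for a known positive integer $L$.

With unlimited docking, ordinary trip data provide the required record. Lost pick-ups are never observed.

The objective is the number of lost pick-ups plus failed dockings. It equals the total demand plus

$$f_b=(\text{failed dockings})-(\text{served pick-ups}).$$

This is a function of the record and gives the same regret. One customer can alter trips throughout the network, but the next lemma shows that the effect never branches.

**Lemma 4** (Influence in a Network) Under Assumption A3, Assumption A2 holds with $c=2L$, and we may take $R=2NL$.

*Proof:* Feed the same customers to two networks that are identical except for one extra bike, which is either parked or being ridden. They behave differently only in three cases.

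- A customer finds that the extra bike is the only one at a station. The customer is served only in the larger network, and the extra bike starts a leg.
- A rider finds that the extra bike occupies the last dock. The rider docks only in the smaller network. The station counts now agree, and this rider's bike becomes the extra one and starts a leg.
- The rider of the extra bike reaches a station. Either the bike is parked at no cost, or the docking fails and the bike starts a new leg.

Here keeping the bike for the rest of the day counts as a leg that never ends. In every case the networks continue to differ by exactly one bike. Each change in the cost difference has size one and starts a leg, during which no further change occurs. Changes are thus at least $H/L$ apart, so there are at most $L$ of them.

Now add a customer to $\xi$. If the customer is not served, nothing changes. Otherwise, consider a reference network in which the bike taken by this customer vanishes at that moment. The networks with and without the customer each have one extra bike relative to the reference. In the former, the added pick-up is itself a change that starts a leg. Both costs are within $L$ of the reference cost, so $c=2L$ suffices.

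Finally, every served pick-up or failed docking starts a leg of one of the $N$ bikes. Hence $|f_b|\le NL$. ■

**Theorem 4** (Network Regret)

(i) Under Assumptions A1 and A3, with $D=\min\{N\log K,\ K\log(N+1)\}$, Algorithm 3 satisfies
$$\mathrm{Reg}(T)\le C\,L\sqrt{\Lambda DT}+C\,NL\Lambda D\log^2(e+T).$$

(ii) Let $L\ge5$, $\Lambda\ge100NL$ and $T\ge\Lambda/N$. There is a network with $K\le\Lambda$ stations, in which all feasible allocations of the $N$ bikes are allowed, such that every method has, for some demand satisfying A1 and A3,
$$\mathrm{Reg}(T)\ge c_0L\sqrt{\Lambda NT}.$$

*Proof:* There are at most $\min\{K^N,(N+1)^K\}$ allocations. Part (i) follows from Theorem 2 and Lemma 4, with $\log M=D$. Part (ii) is proved in the Appendix. ■

## 6 CONCLUSIONS

Under a known traffic envelope and a bound on the influence of one customer, censored Poisson records suffice to optimize over any finite set of decisions, with regret whose leading term is optimal in the worst case. The operator needs no bins, no lower bound on the probability of being uncensored, and no convexity. This extends the single-rack framework of Gibbons et al. (2023) to coupled networks and to general systems with this form of censoring.

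Several limitations remain. The method simulates every surviving decision, which is impractical for a large network, and we have not tested it numerically. The second term of (5) can dominate over long initial horizons when $\rho$ is much larger than $c$, and we do not claim that it is sharp. The network result also needs the intended destination of a rider who meets a full station. It remains open whether a similar bound holds when only the final docking is seen.

## A APPENDIX

**Proof of Theorem 2** Let $b^*$ be optimal, and call $F(b)-F(b^*)$ the gap of $b$. Since $|F(b)-f_b(\emptyset)|\le\rho$, the set $\mathcal A_0$ contains $b^*$, and its gaps are at most $4\rho$. Write $\ell=\log M$. If $T\le\Lambda\ell$, the regret is at most $4\rho\Lambda\ell$ and (5) holds. We may therefore assume that $\tau:=T/\ell>\Lambda$.

Let $\varepsilon_j=\varepsilon(k_j)$, let $n_j$ be the number of blocks in phase $j$, and let $J$ be the last phase that starts. These quantities are deterministic. Say that a completed phase fails if the bound of Theorem 1 is violated.

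Suppose that no phase before $j$ fails. By induction $b^*\in\mathcal A_j$, and the gaps in $\mathcal A_j$ are at most $8\varepsilon_j$. Indeed, for $j\ge1$ they are at most $4\varepsilon_{j-1}\le8\varepsilon_j$, while for $j=0$ we have $\varepsilon_0\ge130\rho$.

Phase $j$ is the first to fail with probability at most $\delta_j$. In that event all later gaps are still at most $8\varepsilon_j$, because the sets are nested. Since $T\delta_j\le k_j$,

$$\mathrm{Reg}(T)\le\sum_{j=0}^J8\varepsilon_j(k_jn_j+T\delta_j)\le16\sum_{j=0}^Jn_j\Big(73c\sqrt{\Lambda k_j}+260\rho\Lambda\Big). \tag{6}$$

We have $k_J\le2\tau$. For $J=0$ this follows from $k_0\le2\Lambda$, and otherwise from $k_{J-1}\ell\le k_{J-1}n_{J-1}<T$. Also, $\log(1/\delta_j)\le\ell+\log(2\tau/k_j)$, so

$$n_j\le C\big(\ell+\log(2\tau/k_j)\big).$$

The $k_j$ double at each step and lie in $[\Lambda,2\tau]$. Hence

$$\sum_jn_j\sqrt{k_j}\le C\ell\sqrt\tau=C\sqrt{T\ell},\qquad\sum_jn_j\le C\ell\log^2(e+\tau/\Lambda).$$

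Substituting into (6) proves (5).

For costs in $[0,1]$, the regret is at most $T$. When $s=T/(\Lambda\ell)\ge1$, we have $\log^2(e+s)\le C\sqrt s$, so the second term of (5) is at most $C\sqrt{\Lambda T\ell}$. ■

**Proof of Theorem 3(i)** We use Assouad's method (see Tsybakov 2009). Let $d=\lfloor\log_2M\rfloor$ and $\alpha=\Lambda/(4d)$. There are $2d$ streams $(i,\sigma)$, with $i\le d$ and $\sigma=\pm1$, each with a constant envelope of mass $2\alpha$. Decision $b\in\{\pm1\}^d$ opens exactly the streams $(i,b_i)$. Its cost is $-c$ times the number of admitted customers.

Under $\theta\in\{\pm1\}^d$, stream $(i,\sigma)$ has a constant rate and mean demand $\alpha(1+\eta\sigma\theta_i)$, where $\eta=1/(4\sqrt{\alpha T})\le1/2$. Each coordinate with $b_i\ne\theta_i$ adds $2c\alpha\eta$ to the gap.

If two parameters differ in one coordinate, the Kullback–Leibler divergence between the laws of $T$ fully observed days is

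$$2T\alpha\eta\log\frac{1+\eta}{1-\eta}\le8T\alpha\eta^2=\frac12 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\theta$, each coordinate of each decision is therefore wrong with probability at least $1/4$. The average regret is at least $Td\cdot2c\alpha\eta/4=c\sqrt{d\Lambda T}/16$. ■

The next two proofs use the following representation. For a stream $x$, draw an i.i.d. sequence of daily records in advance, and reveal its next entry whenever the stream is used. Let $D_x$ be the number of days on which it is used. The event $\{D_x>s\}$ depends on this sequence only through its first $\lfloor s\rfloor$ entries.

**Proof of Theorem 3(ii)** The construction is a Poisson version of learning with groups of experts (Chen et al. 2024). Take $A=\lfloor\Lambda\rfloor$ streams, each with constant rate and mean demand one. Marks lie in $\{0,1\}^d$, where $d=\lfloor M/A\rfloor$. Decision $(x,i)$ opens only stream $x$. Its cost is bit $i$ of the first admitted mark, or zero if there is none.

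Under $\mathbb P_0$, all bits are independent and fair. Under $\mathbb P_{x,i}$, bit $i$ in stream $x$ instead has mean $1/2-\eta$, where

$$\eta=\min\Big\{\tfrac12,\ \tfrac14\sqrt{A\log(1+d/4)/T}\Big\}.$$

Choose $x$ with $\mathbb E_0D_x\le T/A$, and put $s=4T/A\le T/2$. Then $\mathbb P_0(D_x>s)\le1/4$.

Let $Z_i$ be the likelihood ratio of $\mathbb P_{x,i}$ to $\mathbb P_0$ for the first $\lfloor s\rfloor$ records of stream $x$. These records contain a Poisson number of customers with mean $\lfloor s\rfloor$. Thus $\mathbb E_0Z_i^2=\exp(4\eta^2\lfloor s\rfloor)$, and $\mathbb E_0Z_iZ_{i'}=1$ for $i\ne i'$. It follows that

$$\mathbb E_0\Big(\frac1d\sum_iZ_i-1\Big)^2\le\frac{\exp(4\eta^2s)-1}{d}\le\frac14 .$$

On these records, the mixture over $i$ is therefore within total variation distance $1/4$ of $\mathbb P_0$. Hence $\mathbb P_{x,i}(D_x\le s)\ge1/2$ for some $i$.

Under that law, every day spent on another stream has gap $(1-e^{-1})\eta$. The regret is at least $(1-e^{-1})\eta T/4$. Finally, $M\ge\Lambda^2\ge64$ implies $\log(1+d/4)\ge c_0\log M$. ■

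**Proof of Theorem 4(ii)** We embed a semi-bandit problem (see Audibert et al. 2014) in a network. Scale time so that $H=L$, and let $w=\lfloor(L-1)/2\rfloor\ge\max\{2,L/3\}$. There are $A=\lfloor\Lambda/2\rfloor$ sources with one dock each, and a hub with $N$ docks. All trips end at the hub, so no docking fails. Demand has a constant rate on each of the following intervals and is zero elsewhere.

- During $[0,1)$, source $x$ has mean demand one. A ride lasts time $1$ with probability $q_x$, and time $L$ otherwise.
- During $[0,1)$, the hub has mean demand $6N$, with rides lasting time $L$.
- During each interval $[2j,2j+1)$, for $1\le j\le w$, the hub has mean demand $6N$, with rides lasting time $1$.

The total mean demand is at most $A+4NL\le\Lambda$. Each source is independently *good* with probability $\pi=N/A\le1/200$, and *ordinary* otherwise. Put

$$s=20\pi T\le T/10,\qquad\eta=(200s)^{-1/2}\le1/4 .$$

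Set $q_x=1/2+\eta$ at good sources and $q_x=1/2$ at ordinary ones.

Let $P$ be Poisson with mean $6N$. Chernoff's bound gives $\mathbb P(P\le N)\le(6e^{-5})^N<0.05$. If the hub has $y\le N$ bikes at time $2$, it subsequently serves $w\,\mathbb E\min\{y,P\}$ trips on average. Each additional bike there is thus worth between $0.95w$ and $w$ trips.

Moving an initial bike from the hub to an empty source loses at most $1+0.05w$ trips on average. It gains at least $(1-e^{-1})(1+0.475w)$, which is larger. The record of the original allocation can still be simulated after this move, because the law of the hub's demand is known. We may therefore assume that the method stocks $N$ sources every day.

Replacing an ordinary stocked source by a good one gains at least $(1-e^{-1})\,0.95\,w\eta\ge w\eta/2$ trips. If $G$ is the number of good sources, the regret averaged over the prior is consequently at least

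$$\frac{w\eta}{2}\Big(T\,\mathbb E\min\{G,N\}-\mathbb E\sum_{x\text{ good}}D_x\Big). \tag{7}$$

Since $G$ has mean $N$ and variance at most $N$, we have $\mathbb E\min\{G,N\}\ge N-\sqrt N/2\ge N/2$.

One record of a source reveals at most one mark. Its divergence under the ordinary law relative to the good law is at most $4\eta^2$. Pinsker's inequality gives

$$\mathbb P(D_x>s\mid x\text{ good})\le\mathbb P(D_x>s\mid x\text{ ordinary})+\sqrt{2\eta^2s},$$

and the last term equals $1/10$. At most $NT/s=A/20$ sources can have $D_x>s$. As each source is ordinary with probability at least $1/2$, the first terms on the right sum to at most $A/10$. Hence

$$\mathbb E\sum_{x\text{ good}}D_x\le\pi\big(As+TA/5\big)\le0.3NT.$$

The quantity (7) is therefore at least $w\eta NT/10\ge c_0L\sqrt{\Lambda NT}$. ■

**Proof of Proposition 1** Use $2d$ streams $(i,\sigma)$, each with constant rate and mean demand $\log(2d)$. Decision $b\in\{\pm1\}^d$ opens the streams $(i,b_i)$. Its cost is zero if each open stream has a customer and their first marks have an even sum. Otherwise its cost is one.

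The daily factor assigns a bit to each stream, and all customers of that stream carry this bit as their mark. Under $\theta\in\{\pm1\}^d$, the bits are uniform subject to those of the streams $(i,\theta_i)$ having an even sum.

All open streams have a customer with probability at least $1/2$. Any $b\ne\theta$ sees independent fair bits, so its gap is at least $1/4$. Until $\theta$ is played, the records have the same law as when all bits are independent. For uniform $\theta$, the probability of playing it within $T$ days is thus at most $T/2^d\le1/2$. The average regret is at least $T/8$. ■
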